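# Nearly Separable Convex Programs With and Without a Duality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tseng proved that a feasible convex program with separable data has no duality gap. Separability means that the Hessians are diagonal, and we ask how large their off-diagonal entries may become. Consider the functions whose Hessians $H$ dominate a fixed fraction of their diagonal part and satisfy $|H_{jk}|\le M(H_{jj},H_{kk})$, where $M$ is continuous, symmetric, concave and positively homogeneous. We show that all feasible programs built from these functions have no duality gap if and only if $\int_0^1 (M(t,1)/t)^2\,dt<\infty$. More generally, we give an integral test for an arbitrary closed convex cone of Hessians. A cone passes the test exactly when it excludes duality gaps and continues to do so after every linear substitution of variables. In two variables no substitution is needed, and the test takes a simple form in the hyperbolic plane.

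**Key words.** duality gap, separable convex program, cone of Hessians, Dini condition, recession direction, hyperbolic plane.

## 1 Introduction

Let $f_0,\dots,f_m:\mathbb R^n\to(-\infty,\infty]$ be proper, convex and lower semicontinuous (lsc). We study the convex program

$$v_{\rm P}=\inf\ f_0(x)\quad\text{s.t.}\quad f_i(x)\le0,\quad i=1,\dots,m,\tag{P}$$

and its Lagrangian dual

$$v_{\rm D}=\sup_{\mu\ge0}q(\mu),\qquad q(\mu)=\inf\Big\{f_0(x)+\sum_{i=1}^m\mu_if_i(x)\ \Big|\ x\in\bigcap_{i=0}^m{\rm dom}f_i\Big\}.\tag{D}$$

The feasible set $F=\{x\in{\rm dom}f_0\mid f_i(x)\le0,\ i=1,\dots,m\}$ is always assumed nonempty. The inequality $v_{\rm P}\ge v_{\rm D}$ can be strict. In Duffin's example [4, p. 46], one minimizes $x_2$ subject to $\sqrt{x_1^2+x_2^2}-x_1\le0$, and finds $v_{\rm P}=0$ and $v_{\rm D}=-\infty$.

Each of the following assumptions gives $v_{\rm P}=v_{\rm D}$ without a Slater point and without boundedness.

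**A1.** The functions are real-valued, and the constraints are faithfully convex [13] or, more generally, weakly analytic [11]. (A function is weakly analytic if constancy on a segment forces constancy on the whole line.)

**A2.** The functions are asymptotically level stable and have a common domain [1].

**A3.** The objective is separable and the constraints are affine [14].

**A4.** All the functions are separable, and ${\rm dom}f_0\subseteq{\rm dom}f_i$ for all $i$ (Tseng [15]).

There are also general criteria. Champion [6] assumes a continuity property of sublevel sets. Bertsekas [2], Boţ and Csetnek [5], and Borwein, Burachik and Yao [3] use closedness conditions on sums of $\epsilon$-subdifferentials. These criteria are global and must be verified for the program at hand.

Assumption A4 is of a different kind. For smooth functions it is a pointwise condition on second derivatives: the Hessians are diagonal. This suggests a question that seems not to have been considered. *How much coupling between the variables can the Hessians have before a duality gap appears?*

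One might expect a small bound on the correlations $|H_{jk}|/\sqrt{H_{jj}H_{kk}}$ to be enough. It is not, however small the bound. What matters is how fast the correlations decay as the two diagonal entries move apart, and we find the exact rate (Thm. 2). For example, suppose the Hessians dominate a fixed fraction of their diagonal part. Then the bound

$$\frac{|H_{jk}|}{\sqrt{H_{jj}H_{kk}}}\le \frac{C}{\big(2r+2+|\ln (H_{jj}/H_{kk})|\big)^{r}},\qquad j\ne k,\tag{1}$$

excludes duality gaps for every $C>0$ if $r>1/2$, and for no $C>0$ if $0\le r\le1/2$.

This follows from a test for arbitrary cones of Hessians (Thm. 1), whose positive part contains A3 and A4. In two variables the test classifies all cones: a cone excludes duality gaps if and only if, on the corresponding subset of the hyperbolic plane, the distance to the boundary is integrable (Thm. 3).

Defining a class of functions by a set of admissible Hessians is familiar from nonlinear potential theory [8]. The convex functions whose Hessians have bounded condition number are studied in [10]. Our proof uses induction along recession directions, a classical device (cf. [9]). Replacing a function by its limit along such a direction is done systematically in [7]. The new ingredients are Lemmas 1 and 2, which locate the threshold.

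We write $\mathcal S^n_+$ for the cone of $n\times n$ symmetric positive semidefinite matrices, ${\rm Diag}\,H$ for the diagonal part of $H$, and $\alpha^+=\max\{\alpha,0\}$. A separable function is a sum $\sum_jh_j(x_j)$ of proper convex lsc functions of one variable.

## 2 Main Result

Let $K\subseteq\mathcal S^n_+$ be a closed convex cone. Let $\mathcal C(K)$ be the set of real-valued pointwise limits of $C^2$ functions on $\mathbb R^n$ whose Hessians lie in $K$ everywhere. Such limits are convex and locally uniform [12, Thm. 10.8]. Hence $\mathcal C(K)$ is closed under real-valued pointwise limits, as well as under translations and addition of affine functions. By mollification, it contains every function with Lipschitz gradient whose Hessian is in $K$ almost everywhere.

We call $K$ *gap-free* if $v_{\rm P}=v_{\rm D}$ for every feasible (P) with $f_0,\dots,f_m\in\mathcal C(K)$. A linear substitution $x=By$ replaces $K$ by

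$$K_B={\rm cl}\{B^THB\mid H\in K\}.$$

For $u,v\in\mathbb R^n$ and $t\ge0$, define

$$\varphi_{u,v}(t)=\sup\{|u^THv|\ :\ H\in K,\ v^THv=1,\ u^THu\le t\},$$

with $\sup\emptyset=0$. This function is nondecreasing, and $\varphi_{u,v}(t)\le\sqrt t$ by the Cauchy–Schwarz inequality. We call $K$ *thin* if

$$\int_0^1\Big(\frac{\varphi_{u,v}(t)}{t}\Big)^2dt<\infty\tag{2}$$

for all $u,v\in\mathbb R^n$. We will use three elementary facts.

**T1.** *Polyhedral cones are thin.* For $H\in\mathcal S^n_+$, $u^THu=0$ implies $Hu=0$. So for some $C$, the inequality $|u^THv|\le C\,u^THu$ holds for the finitely many generators of $K$, and hence on $K$. Thus $\varphi_{u,v}(t)\le Ct$.

**T2.** *If $K$ is thin, so is $K_B$.* For $t>0$, the value $\varphi_{u,v}(t)$ for $K_B$ is at most the value $\varphi_{Bu,Bv}(2t)$ for $K$.

**T3.** *Condition (2) is unchanged when $(u,v)$ is replaced by $(u',v')=(\alpha u,\beta v+\gamma u)$ with $\alpha\beta\ne0$.* Suppose $v'^THv'=1$ and $u'^THu'\le t$ with $t$ small. The triangle inequality gives $\beta^2v^THv\in[1/4,4]$. Rescaling $H$ yields $\varphi_{u',v'}(t)\le C(\varphi_{u,v}(Ct)+t)$ for a constant $C$. The roles of the two pairs can be exchanged.

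As in [15], let $I=\{i\in\{1,\dots,m\}\mid f_i=0\text{ on }F\}$. The proof of our main result depends on two lemmas, which are proved in Secs. 3 and 4.

**Theorem 1** *Let $K\subseteq\mathcal S^n_+$ be a closed convex cone.*

*(a) Assume that $K$ is thin and $F\ne\emptyset$. Assume that $f_i=g_i+h_i$ for $i=0,\dots,m$, where $g_i$ is real-valued and convex, $h_i$ is separable, and $g_i\in\mathcal C(K)$ for all $i\in I$. Then $v_{\rm P}=v_{\rm D}$.*

*(b) $K$ is thin if and only if $K_B$ is gap-free for every matrix $B$ with $n$ rows. If $n=2$, then $K$ is thin if and only if $K$ is gap-free.*

**Proof.** (a) By averaging feasible points, we find $\bar x\in F$ with $f_i(\bar x)<0$ for all $i\in\{1,\dots,m\}\setminus I$. Thus

$$\bar x\in F,\qquad g_i\in\mathcal C(K)\ \text{ whenever } i\ge1\text{ and }f_i(\bar x)=0.\tag{3}$$

Let $p(u)=\inf\{f_0(x)\mid f_i(x)\le u_i,\ i=1,\dots,m\}$. Since $F\ne\emptyset$, we have $v_{\rm D}=\liminf_{u\to0}p(u)$ [12, Cor. 30.2.2]. So for each real $\nu>v_{\rm D}$ there is a sequence $x^k$ with

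$$\limsup_kf_0(x^k)\le \nu,\qquad\limsup_kf_i(x^k)\le0,\quad i=1,\dots,m.\tag{4}$$

It suffices to show that (3) and (4) imply $v_{\rm P}\le\nu$ whenever each $f_i$ is the sum of a real-valued convex $g_i$ and a separable $h_i$. We use induction on the codimension of the subspace

$$N=\{d\mid f_i(x+td)=f_i(x)\ \ \forall x\in\mathbb R^n,\ t\in\mathbb R,\ i=0,\dots,m\}.$$

We may take $x^k\in N^\perp$. If $\{x^k\}$ has a cluster point, lower semicontinuity gives $v_{\rm P}\le\nu$. This covers the case $N=\mathbb R^n$. Otherwise, we may assume that $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to d\in N^\perp$. By (4), $d$ is a recession direction of every $f_i$. Hence $f_i(x+td)$ is nonincreasing in $t$ for every $x$ [12, Thms. 8.6, 8.7]. Let

$$\bar f_i(x)=\lim_{t\to\infty}f_i(x+td).$$

*The limit functions.* Fix $i$, and write $f=g+\sum_jh_j$ for $f_i$, where $h_j$ depends only on $x_j$. Let $h^0$ be the sum of the $h_j$ with $d_j=0$. Call $g$ and the $h_j$ with $d_j\ne0$ the *moving terms*.

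For a moving term $e$, let $\alpha_e=\lim_{t\to\infty}(e(\bar x+td)-e(\bar x))/t$. These slopes exceed $-\infty$ and their sum is at most $0$, so each is finite. For every $x$, the quantity $e(x+td)-t\alpha_e$ is nonincreasing in $t$ [12, Thm. 8.5, Cor. 8.5.1]. It is also finite for large $t$; for $e=h_j$, this holds because ${\rm dom}\,h_j$ contains the half-line $\bar x_j+\mathbb R_+d_j$. Thus

$$\bar e(x)=\lim_{t\to\infty}\{e(x+td)-t\alpha_e\}$$

is a convex function from $\mathbb R^n$ to $[-\infty,\infty)$. It is therefore real-valued or identically $-\infty$. We define a function $\tilde f$ according to two cases.

Case (i): $\sum_e\alpha_e=0$ and every $\bar e$ is real-valued. Then $\bar f=h^0+\sum_e\bar e$ is the sum of $\bar g$ and a separable function. Moreover, $\bar g\in\mathcal C(K)$ if $g\in\mathcal C(K)$. We set $\tilde f=\bar f$.

Case (ii): otherwise. Then $\bar f=-\infty$ on ${\rm dom}\,h^0$, which is a product of intervals, and $\bar f=\infty$ elsewhere. We let $\tilde f$ be the indicator function of ${\rm cl}({\rm dom}\,h^0)$, plus the constant $\nu$ if $i=0$. This is a separable function, and we take its real-valued part to be $0\in\mathcal C(K)$.

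In case (i) we have $\tilde f\le f$, and in case (ii) we have ${\rm dom}f\subseteq{\rm dom}\,h^0$. Hence $\tilde f_0,\dots,\tilde f_m$ satisfy (3) and (4) with the same $\bar x$ and $x^k$. Each $\bar f_i$ is invariant under translations by $N+\mathbb Rd$, and therefore so is each $\tilde f_i$. By induction, for any $\epsilon>0$ there is $y$ with

$$\tilde f_0(y)\le\nu+\epsilon,\qquad\tilde f_i(y)\le0,\quad i=1,\dots,m.$$

*Return to (P).* Fix $\theta\in(0,1)$, and let $w=y-\bar x$ and $y_\theta=\bar x+\theta w$. We claim that

$$f_i(y_\theta+td)\le0\quad\text{for all large }t,\qquad i=1,\dots,m.\tag{5}$$

Thinness enters only here, through the following lemma.

**Lemma 1** *Let $K$ be thin, $g\in\mathcal C(K)$, $\bar x,d,w\in\mathbb R^n$ and $\alpha,\beta\in\mathbb R$. Suppose that*

$$G(t,s)=g(\bar x+td+sw)-g(\bar x)-\alpha t-\beta s$$

*tends to $0$ as $t\to\infty$ for every $s\in[0,1]$. Then for every $\theta\in(0,1)$, we have $G(t,\theta)=0$ for all large $t$.*

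Fix $i\ge1$ and drop the index again. In case (ii), $\bar x$ lies in the product of intervals ${\rm dom}\,h^0$ and $y$ lies in its closure. So $y_\theta\in{\rm dom}\,h^0$ and $\bar f(y_\theta)=-\infty$, which gives (5).

In case (i), $\bar f\le0$ on the segment $[\bar x,y]$. If $\bar f(y_\theta)<0$, then (5) holds. Otherwise, by convexity, $\bar f$ vanishes on the segment. Then $0=\bar f(\bar x)\le f(\bar x)\le0$, so $g\in\mathcal C(K)$ by (3). Since $\bar e\le e$, it also follows that $\bar e(\bar x)=e(\bar x)$ for every moving term. We show that every moving term satisfies

$$e(y_\theta+td)-t\alpha_e=\bar e(y_\theta)\quad\text{for all large }t.\tag{6}$$

For $e=h_j$, the equality $\bar e(\bar x)=e(\bar x)$ says that $h_j$ is affine on $\bar x_j+\mathbb R_+d_j$. The $j$th coordinate of $y_\theta+td$ eventually lies in this half-line, so (6) holds.

For $e=g$, note that the convex summands of $\bar f$ add up to zero on $[\bar x,y]$, so each is affine there. Thus $\bar g(\bar x+sw)=g(\bar x)+\beta s$ for some $\beta$ and all $s\in[0,1]$. Lemma 1 with $\alpha=\alpha_g$ gives (6).

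Summing (6) gives $f(y_\theta+td)=\bar f(y_\theta)=0$ for large $t$. This proves (5).

For the objective, $\bar f_0(y_\theta)$ is at most $(1-\theta)f_0(\bar x)+\theta(\nu+\epsilon)$ in case (i), and equals $-\infty$ in case (ii). With (5), this shows that $v_{\rm P}\le(1-\theta)f_0(\bar x)+\theta(\nu+\epsilon)$. Letting $\theta\uparrow1$ and $\epsilon\downarrow0$ completes the induction.

(b) If $K$ is thin, every $K_B$ is gap-free by T2 and (a). For the converse we use the following lemma.

**Lemma 2** *If $K$ is not thin, there are an $n\times2$ matrix $B$ of rank $2$ and a nonnegative $g\in\mathcal C(K_B)$ such that*

$$\{x\mid g(x)=0\}=[0,\infty)\times\{0\},\qquad\lim_{x_1\to\infty}g(x_1,x_2)=0\quad\forall x_2\ge0.$$

Minimize $-x_2$ subject to $g(x)\le0$. Then $v_{\rm P}=0$. Letting $x_1\to\infty$ shows that $q(\mu)\le-x_2$ for all $x_2\ge0$ and $\mu\ge0$, so $v_{\rm D}=-\infty$. Hence $K_B$ is not gap-free. If $n=2$, then $B$ is invertible and $g\circ B^{-1}\in\mathcal C(K)$, so $K$ itself is not gap-free. ∎

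**Note 1:** Taking $g_i=0$ recovers A3 and A4. The inclusion of domains in A4 is not needed when $q$ is defined as in (D). By T1, the theorem also applies when the Hessians are diagonally dominant. The cones near the threshold, such as those given by (1), lie in no polyhedral subcone of $\mathcal S^n_+$, since $\varphi_{u,v}(t)/t$ can be unbounded for them.

**Note 2:** Real-valued weakly analytic constraints may be added in (a), by allowing them as an alternative in (3). If such an $f$ has $\bar f(\bar x)<0$, the proof needs no further property of it. If $\bar f(\bar x)=0$, then $f$ is constant on the ray $\bar x+\mathbb R_+d$, hence on the line through it, and hence on all parallel lines. So $\bar f=f$ is again weakly analytic, and (5) is immediate.

**Note 3:** The substitutions in (b) cannot be omitted in general. Let $K\subseteq\mathcal S^4_+$ consist of the block diagonal matrices with two equal $2\times2$ blocks. This cone is not thin. However, $\mathcal C(K)$ contains only quadratic functions, and finitely many of these have their Hessians in a polyhedral cone. So $K$ is gap-free. We do not classify all gap-free cones for $n\ge3$. Sec. 5 gives a family of cones, in every dimension, for which gap-free and thin are equivalent.

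## 3 Proof of Lemma 1

We first put (2) in a dual form, which is also used in Sec. 4.

**Lemma 3** *Let $\varphi$ be nondecreasing on $[0,\infty)$ with $0\le\varphi(t)\le\sqrt t$, and let*

$$\psi(\lambda)=\sup_{t\ge0}\{\varphi(t)-\lambda t\},\qquad\lambda>0.$$

*Then $\psi$ is convex and nonincreasing, and $0\le\psi(\lambda)\le1/(4\lambda)$. Moreover, $\int_1^\infty\psi(\lambda)\,d\lambda<\infty$ if and only if $\int_0^1(\varphi(t)/t)^2dt<\infty$.*

**Proof.** Only the last assertion needs proof. For $\lambda\ge1$, the supremum can be restricted to $t\le1$. For $0<t\le1$ and $\tau\in[t,2t]$, we have $\varphi(t)-\lambda t\le(\varphi(\tau)-\lambda\tau/2)^+$. Integrating against $d\tau/\tau$ gives

$$\psi(\lambda)\ln2\le\int_0^2\big(\varphi(\tau)-\lambda\tau/2\big)^+\frac{d\tau}\tau.$$

The integral of the right side over $\lambda>0$ equals $\int_0^2(\varphi(\tau)/\tau)^2d\tau$. This proves one implication.

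Conversely, $\varphi(t)>2\lambda t$ implies $\lambda t<\psi(\lambda)$. So the set $\{t\in(0,1]\mid\varphi(t)/t>2\lambda\}$ has measure at most $\min\{1,\psi(\lambda)/\lambda\}$. Therefore

$$\int_0^1\Big(\frac{\varphi(t)}t\Big)^2dt\le8\int_0^\infty\lambda\min\Big\{1,\frac{\psi(\lambda)}\lambda\Big\}d\lambda\le4+8\int_1^\infty\psi(\lambda)\,d\lambda.\qquad∎$$

We now prove Lemma 1. The idea is to find a curve that runs to infinity inside the strip $0\le s\le1$ and along which $G$ cannot decrease.

The function $G$ is convex on $\mathbb R^2$, and $G(0,0)=0$. Since $G(t,0)\to0$, the vector $(1,0)$ is a recession direction, so $G$ is nonincreasing in $t$. The function $s\mapsto\lim_{t\to\infty}G(t,s)$ is convex and vanishes on $[0,1]$, so it is nonnegative on $\mathbb R$. Hence $G\ge0$ on $\mathbb R^2$.

Let $g^k\to g$ be $C^2$ functions with Hessians in $K$, and put

$$G^k(t,s)=g^k(\bar x+td+sw)-g(\bar x)-\alpha t-\beta s.$$

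Let $\psi$ be associated with $\varphi_{d,w}$ as in Lemma 3. Every Hessian $A$ of $G^k$ has entries $A_{11}=d^THd$, $A_{12}=d^THw$ and $A_{22}=w^THw$ for some $H\in K$. Thus

$$|A_{12}|\le\lambda A_{11}+\psi(\lambda)A_{22}\qquad\forall\lambda>0.\tag{7}$$

(If $A_{22}=0$, then $A_{12}=0$. Otherwise, normalize $A_{22}=1$.)

Fix $\theta\in(0,1)$. By thinness and Lemma 3, $\psi$ is integrable at infinity. Since $\psi$ is nonincreasing, we also have $t\psi(t/2)\to0$. So for $T$ large, the $C^1$ function

$$s(t)=\theta+2\int_T^t\psi(\tau/2)\,d\tau$$

satisfies $\theta\le s(t)\le1$ and $0\le ts'(t)\le\theta$ for all $t\ge T$. In particular, $s+ts'\le2s\le2$. Applying (7) with $\lambda=t/2$ gives

$$(s+ts')|A_{12}|\le tA_{11}+2s\,\psi(t/2)A_{22}=tA_{11}+ss'A_{22}.$$

For the curve $z(t)=(t,s(t))$, this yields

$$z(t)^TAz'(t)=tA_{11}+(s+ts')A_{12}+ss'A_{22}\ge0\tag{8}$$

for every Hessian $A$ of every $G^k$ and all $t\ge T$.

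Let $y^k$ minimize $G^k(y)+\|y\|^2$ over $\mathbb R^2$. These convex functions converge locally uniformly to $G+\|\cdot\|^2$, whose only minimizer is $0$. Hence $y^k\to0$, and $\nabla G^k(y^k)=-2y^k\to0$. By (8),

$$\frac d{dt}\Big\{G^k(y^k+z(t))-\nabla G^k(y^k)^Tz(t)\Big\}=\int_0^1z(t)^T\nabla^2G^k\big(y^k+rz(t)\big)z'(t)\,dr\ge0.$$

So the expression in braces is nondecreasing in $t$. Letting $k\to\infty$ shows that $G(z(t))$ is nondecreasing on $[T,\infty)$. Therefore

$$0\le G(T,\theta)\le G(t,s(t))\le\max\{G(t,0),G(t,1)\}\to0\quad\text{as }t\to\infty.$$

Thus $G(T,\theta)=0$. Since $G$ is nonnegative and nonincreasing in $t$, we get $G(t,\theta)=0$ for all $t\ge T$. ∎

## 4 Proof of Lemma 2

Call a closed convex cone $L\subseteq\mathcal S^2_+$ *normalized* if it contains ${\rm diag}(0,1)$ and has the identity matrix in its interior. For such a cone, ${\rm diag}(t,1)\in{\rm int}\,L$ for $0<t\le1$. Define

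$$\chi_\pm(t)=\max\{\pm H_{12}\mid H\in L,\ H_{11}=t,\ H_{22}=1\},\qquad0\le t\le1.$$

These functions are concave, with $0\le\chi_\pm(t)\le\sqrt t$ and $\chi_\pm(1)>0$. So both are strictly increasing on some interval $[0,t_0]$ with $0<t_0<1$. For the coordinate vectors $e_1,e_2$, it follows that

$$\varphi_{e_1,e_2}(t)=\max\{\chi_+(t),\chi_-(t)\},\qquad0\le t\le t_0.\tag{9}$$

*Normalization.* Suppose (2) fails for $(u,v)$. Then $u$ and $v$ are linearly independent, since otherwise $\varphi_{u,v}$ vanishes near $0$. Let $B=[u\ v]$ and $L=K_B$. Then (2) fails for $L$ and $(e_1,e_2)$. In particular, $L$ contains matrices with $H_{22}=1$ and $H_{11}$ arbitrarily small, so ${\rm diag}(0,1)\in L$.

A closed convex cone of dimension at most $2$ is polyhedral. So, by T1, $L$ has an interior point $P$. Apply the Gram–Schmidt process to $(e_1,e_2)$ in the inner product $P$, and change $B$ accordingly. Now $L$ is normalized, and (2) still fails by T3. By (9), after possibly changing the sign of the second column of $B$, we have

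$$\int_0^{t_0}(\chi_-(t)/t)^2dt=\infty.$$

Let $\psi$ be associated with $\varphi(t)=\chi_-(\min\{t,t_0\})$ as in Lemma 3. Then $\int_1^\infty\psi=\infty$. The concave function $\varphi$ has a positive supergradient at each point of $(0,t_0)$, so

$$\chi_-(t)=\min_{\lambda>0}\{\lambda t+\psi(\lambda)\},\qquad0<t<t_0.\tag{10}$$

*A probability distribution.* Let $b(s)=\psi(1/s)$. This function is nondecreasing and locally Lipschitz on $(0,\infty)$, and $b(0+)=0$. Fix $s_0>0$ with $s_0^2<t_0$. We also take $s_0$ so small that $L$ contains every symmetric matrix that differs entrywise by at most $s_0$ from some ${\rm diag}(1,c)$ with $1\le c\le2$. By Fubini's theorem,

$$\int_0^{s_0}\frac{b'(\sigma)}\sigma\,d\sigma\ge\int_0^{s_0}b'(\sigma)\int_\sigma^{s_0}\frac{ds}{s^2}\,d\sigma=\int_0^{s_0}\frac{b(s)}{s^2}\,ds=\int_{1/s_0}^\infty\psi(\lambda)\,d\lambda=\infty.$$

Hence

$$V(s)=\exp\Big(-\int_s^{s_0}\frac{b'(\sigma)}\sigma\,d\sigma\Big),\qquad0<s\le s_0,$$

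satisfies $V(0+)=0$. It is the distribution function of an atomless probability measure on $(0,s_0]$. It has $V(s)>0$ for all $s>0$, and $\sigma\,dV(\sigma)=V(\sigma)\,db(\sigma)$.

We claim that

$$A(s)=\int_0^s\begin{pmatrix}\sigma^2&-\sigma\\-\sigma&1\end{pmatrix}dV(\sigma)\in L,\qquad0<s\le s_0.\tag{11}$$

Write $A=A(s)$. Given $\lambda>0$, split the integral for $-A_{12}$ at $s_1=\min\{s,1/\lambda\}$. Since $\sigma\le\lambda\sigma^2$ on $(s_1,s]$,

$$0\le-A_{12}\le\int_0^{s_1}V\,db+\lambda A_{11}\le V(s)\,b(1/\lambda)+\lambda A_{11}=\psi(\lambda)A_{22}+\lambda A_{11}.$$

The ratio $t=A_{11}/A_{22}$ lies in $(0,t_0)$, so (10) gives $0\le-A_{12}/A_{22}\le\chi_-(t)$. Thus $A/A_{22}$ lies on the segment between ${\rm diag}(t,1)$ and the matrix attaining $\chi_-(t)$. This proves (11).

*The function.* Define

$$g(x)=\frac12\int_0^{s_0}\big((x_2-\sigma x_1)^+\big)^2dV(\sigma)+\frac12\big((-x_1)^+\big)^2+\frac12\big((-x_2)^+\big)^2.\tag{12}$$

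This function is convex and nonnegative, and its gradient is Lipschitz. Since $V$ has no atoms, $g$ is $C^2$ off the coordinate axes. Its Hessian is as follows.

- If $x_1>0$ and $x_2>0$, it is $A(\min\{s_0,x_2/x_1\})$.
- If $x_1>0$ and $x_2<0$, it is ${\rm diag}(0,1)$.
- If $x_1<0$ and $x_2\ne0$, it differs entrywise by at most $s_0$ from ${\rm diag}(1,c)$ for some $c\in[1,2]$.

All these matrices lie in $L$, so $g\in\mathcal C(L)$.

We have $g(x)=0$ if and only if $x\ge0$ and $x_2\le\sigma x_1$ for $dV$-almost every $\sigma$. Since $V(s)>0$ for all $s>0$, this means $x_1\ge0$ and $x_2=0$. Finally, the measure has no mass at $\sigma=0$. So for $x_2\ge0$, dominated convergence gives $g(x_1,x_2)\to0$ as $x_1\to\infty$. ∎

**Note 4:** Unlike Duffin's function, (12) is homogeneous of degree $2$, which allows its correlations to be small. If $\chi_-(t)=\epsilon\sqrt t$ and $s_0$ is small, then $V(s)=(s/s_0)^\delta$ with $\delta=\epsilon^2/4$. In the sector $0<x_2<s_0x_1$, the function $g$ is then a multiple of $x_2^{2+\delta}/x_1^\delta$. Its Hessian there satisfies $H_{12}^2/(H_{11}H_{22})=1-(1+\delta)^{-2}$.

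## 5 Nearly Diagonal Hessians

We now answer the question of Sec. 1. Let $M:\mathbb R^2_+\to\mathbb R_+$ be continuous, symmetric, concave and positively homogeneous of degree one. Such a function is nondecreasing in each argument. For $0<\kappa<1$, define the closed convex cone

$$K(M,\kappa)=\{H\in\mathcal S^n_+\mid H\succeq\kappa\,{\rm Diag}\,H,\ \ |H_{jk}|\le M(H_{jj},H_{kk})\ \ \forall j\ne k\}.$$

The choice $M=0$ gives the separable case.

**Theorem 2** *Let $n\ge2$, and let $M$ and $\kappa$ be as above. Then $K(M,\kappa)$ is gap-free if and only if*

$$\int_0^1\Big(\frac{M(t,1)}t\Big)^2dt<\infty.\tag{13}$$

*If (13) holds, the cone is thin, so Thm. 1(a) applies to it. If (13) fails, there is a program with a linear objective and one $C^\infty$ constraint, with Hessians in $K(M,\kappa)$, for which $v_{\rm P}$ is finite and $v_{\rm D}=-\infty$.*

**Proof.** Assume (13), and fix $u,v$. Let $H\in K(M,\kappa)$ satisfy $v^THv=1$ and $u^THu\le t$. Then

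$$\kappa\sum_jH_{jj}u_j^2\le t,\qquad\kappa\sum_kH_{kk}v_k^2\le1.$$

So $H_{jj}\le Ct$ whenever $u_j\ne0$, and $H_{kk}\le C$ whenever $v_k\ne0$, where $C$ depends only on $u,v,\kappa$. For such $j$ and $k$, we have $|H_{jk}|\le Ct$ if $j=k$, and $|H_{jk}|\le C\,M(t,1)$ otherwise. Hence $\varphi_{u,v}(t)=O(t+M(t,1))$. The cone is therefore thin, and it is gap-free by Thm. 1(a).

Assume that (13) fails. It suffices to treat $n=2$, since the functions can be taken independent of $x_3,\dots,x_n$. We have $M(1,1)>0$, so $L=K(M,\kappa)$ is normalized, with

$$\chi_\pm(t)=\chi(t):=\min\{M(t,1),(1-\kappa)\sqrt t\}.$$

Suppose $\int_0^1(\chi(t)/t)^2dt$ were finite. Then $\chi(t)^2/(2t)\le\int_t^{2t}(\chi(\tau)/\tau)^2d\tau\to0$ as $t\to0$. So $\chi(t)=M(t,1)$ near $0$, and (13) would hold. The integral is therefore infinite, and the construction of Sec. 4 applies to $L$ with no change of basis.

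In that construction take $s_0\le\chi(1)$, and let $\hat g$ be (12) without its last term. The Hessian is unchanged for $x_2>0$, and it is zero for $x_1>0>x_2$. For $x_1,x_2<0$, it satisfies $H_{11}\ge1\ge H_{22}$ and

$$|H_{12}|\le s_0H_{22}\le\min\{M(H_{11},H_{22}),(1-\kappa)\sqrt{H_{11}H_{22}}\}.$$

So the Hessian of $\hat g$ is in $L$ almost everywhere. The zero set of $\hat g$ is the quadrant $\{x_1\ge0,\ x_2\le0\}$.

Let $f_1$ be the convolution of $\hat g$ with a smooth probability density that is positive exactly on the open unit disc. Then $f_1$ is $C^\infty$ and nonnegative, and its Hessians lie in $L$. It vanishes exactly on $\{x_1\ge1,\ x_2\le-1\}$, and it tends to $0$ as $x_1\to\infty$ for each $x_2$. With $f_0(x)=-x_2$, we obtain $v_{\rm P}=1$ and $v_{\rm D}=-\infty$. ∎

**Note 5:** For $M(a,b)=C\min\{a,b\}^\gamma\max\{a,b\}^{1-\gamma}$ with $C>0$ and $1/2\le\gamma\le1$, condition (13) holds exactly when $\gamma>1/2$. The bound (1) corresponds to $M(a,b)=\sqrt{ab}\,\rho(\ln(a/b))$ with $\rho(\tau)=C(2r+2+|\tau|)^{-r}$. This $M$ is concave, because $\rho''\le\rho/4$ in the sense of distributions. For it, (13) reads $\int_0^\infty\rho(\tau)^2d\tau<\infty$, that is, $r>1/2$.

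## 6 Two Variables and the Hyperbolic Plane

For $n=2$, the conditions (2) can be combined into a single invariant one. The set $\mathbb H=\{H\in\mathcal S^2_+\mid\det H=1\}$ is the hyperboloid model of the hyperbolic plane. Its geodesics are its sections by two-dimensional subspaces, and the maps $H\mapsto T^THT/|\det T|$ are isometries. In the coordinates

$$H(\tau,r)=\begin{pmatrix}e^{-\tau}\cosh r&\sinh r\\ \sinh r&e^\tau\cosh r\end{pmatrix},$$

the metric is $dr^2+\cosh^2r\,d\tau^2$ and the area element is $dA=\cosh r\,dr\,d\tau$. A closed convex cone $K\subseteq\mathcal S^2_+$ determines the geodesically convex set $\Omega=K\cap\mathbb H$.

**Theorem 3** *A closed convex cone $K\subseteq\mathcal S^2_+$ is gap-free if and only if*

$$J=\int_\Omega{\rm dist}(H,\mathbb H\setminus\Omega)\,dA(H)<\infty,$$

*where distance and area are hyperbolic, and the distance to the empty set is $\infty$.*

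**Proof.** By Thm. 1(b), we must show that $K$ is thin if and only if $J<\infty$. If $K$ has empty interior, it is thin by T1, and $J=0$. Assume that $K$ has nonempty interior.

Call a ray of rank-one matrices in $K$ a *cusp*. If $u$ does not span the kernel of a cusp, then $\varphi_{u,v}$ vanishes near $0$. For a given cusp, choose coordinates as in Sec. 4, so that $K$ is normalized and the cusp is generated by ${\rm diag}(0,1)$. For $\tau\ge0$, we have $H(\tau,r)\in\Omega$ if and only if $-w_-(\tau)\le r\le w_+(\tau)$, where $w_\pm(\tau)\in(0,\infty]$ are defined by

$$\tanh w_\pm(\tau)=\chi_\pm(t)/\sqrt t,\qquad t=e^{-2\tau}.$$

Let $w=\max\{w_+,w_-\}$. By T3 and (9), $K$ is thin if and only if every cusp satisfies

$$\int_0^\infty\tanh^2w(\tau)\,d\tau<\infty.\tag{14}$$

Suppose every cusp satisfies (14), and fix one. Since $\chi_\pm$ are concave and vanish at $0$, we have $\tanh w(\tau')\ge e^{\tau-\tau'}\tanh w(\tau)$ for $\tau'\ge\tau$. With (14), this gives $w(\tau)\to0$. Choose $\tau_0$ with $w\le1$ on $(\tau_0,\infty)$. A point of $\Omega$ with $\tau>\tau_0$ is within distance $2w(\tau)$ of the complement. So the region $\tau>\tau_0$ contributes at most $4\cosh(1)\int_{\tau_0}^\infty w^2\,d\tau<\infty$ to $J$.

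This region is given by $H_{11}<e^{-2\tau_0}H_{22}$, which defines an open neighborhood of the cusp in the space of rays. It contains no other cusp, since another cusp would give $w(\tau)=\infty$ for some $\tau>\tau_0$. The set of cusps is thus compact and discrete, hence finite. After their neighborhoods are removed, the rest of $\Omega$ is compact. Since $\Omega\ne\mathbb H$, it follows that $J<\infty$.

Conversely, suppose $J<\infty$, and fix a cusp. Let $\tau\ge1$ and $h=\min\{w(\tau),1\}$. By convexity, $\Omega$ contains the geodesic triangle with vertices $H(\tau-1,0)$, $H(\tau+1,0)$ and one of $H(\tau,\pm h)$. This triangle lies in the slab $|\tau'-\tau|\le1$.

The integral over the triangle of the distance to its complement is at least $ch^2$, for an absolute constant $c>0$. Indeed, this holds for Euclidean isosceles triangles with a fixed base and height comparable to $h$. Translations in $\tau$ are isometries, and on compact subsets of the Klein model the hyperbolic and Euclidean metrics are comparable.

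So each slab contributes at least $ch^2$ to $J$. Integrating over $\tau$ gives $c\int_1^\infty\min\{w,1\}^2d\tau\le2J$, which implies (14). ∎

**Note 6:** In particular, every cone for which $\Omega$ has finite hyperbolic area is gap-free. Finite area is not necessary: it requires the width of each cusp to be integrable, while (14) only requires it to be square integrable.

**Note 7:** The proof shows that a gap-free cone in $\mathcal S^2_+$ has finitely many cusps. Hence $\kappa=0$ cannot be allowed in Thm. 2. For $M(a,b)=2\min\{a,b\}$, condition (13) holds, but $K(M,0)$ contains every rank-one matrix in $\mathcal S^2_+$ with $1/4\le H_{11}/H_{22}\le4$.
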